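# Correcting Missing and Wrong Parts in a Recurrent Part-Whole Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The part-whole network of Jain, Zhigulin, and Seung can have many stable states for one stimulus. We ask which of them it reaches from rest, assuming parameters that exclude runaway. Let γ be the excitation between the layers, and let α and β be the inhibition among wholes and among parts. For wholes of three or more parts, the network identifies every whole from every unambiguous fragment if and only if γ² ≤ αβ. Yet under the same condition, one wrong letter can defeat it. If the synaptic strengths stay in a fixed range and words are long, there is a lexicon of bounded size in which the network rejects a word that differs from the stimulus in one letter, and selects a word that differs in a constant fraction of its letters. We determine, up to constant factors, how much inhibition prevents such mistakes. With the other strengths in a fixed range, correcting *d* errors in every lexicon of *k*-letter words takes α of order √(*dk*), for *d* up to a small fraction of *k*. The guarantees do not depend on the number of stored words.

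A simple way to recognize a corrupted pattern is to give each stored pattern a neuron, drive that neuron by its overlap with the stimulus, and let the neurons compete. This is the Hamming network [6], and it returns the nearest stored pattern. Interactive models add connections from wholes back to their parts [8]. The competitors can then alter the evidence on which they are being judged.

Jain, Zhigulin, and Seung [5] gave a symmetric, rectified version of this architecture. Using the theory of permitted and forbidden sets [3], they found inequalities under which a detected whole suppresses foreign parts and fills in its own. These results describe what happens once a whole has won. In their main simulation the winner is the stored word nearest to the stimulus, but they also observed stable states unrelated to it.

In this paper we ask whether their network, started from rest, finds the nearest whole. For missing parts, the answer is governed by one new inequality. For wrong parts, we prove upper and lower bounds of the same order on the lateral inhibition that is needed.

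Our lower bounds build on the gang effect, in which similar words reinforce each other through shared letters. McClelland and Rumelhart [8] described this effect, and Strauss [11] showed by simulation that it can hinder recognition. Our aim is to determine how large it can be over all lexicons, and when it is provably harmless.

## 1 Network model

A *lexicon* is a finite collection of wholes, each a set of at most $k$ parts. Part $i$ has activity $P_i$ and receives a constant stimulus $B_i\ge0$. Whole $a$ has activity $W_a$. A whole and a part excite each other with strength $\gamma$ when the part belongs to the whole, and otherwise inhibit each other with strength $\sigma$. Lateral inhibition has strength $\alpha$ among wholes and $\beta$ among parts. Put $c=\gamma+\sigma$ and

$$S=\sum_iP_i,\qquad T=\sum_aW_a,\qquad m_a=\sum_{i\notin a}P_i,\qquad \omega_i=\sum_{a\not\ni i}W_a .$$

Thus $m_a$ is the activity that whole $a$ leaves unexplained, and $\omega_i$ is the activity opposed to part $i$. In this notation the equations of [5] read

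$$\dot W_a+W_a=[u_a]^+,\qquad u_a=\gamma S-c\,m_a-\alpha(T-W_a),\tag{1}$$

$$\dot P_i+P_i=[v_i]^+,\qquad v_i=B_i+\gamma T-c\,\omega_i-\beta(S-P_i),\tag{2}$$

where $[z]^+=\max\{z,0\}$. We always assume

$$\alpha>1,\qquad 0<\beta<1,\qquad \sigma\ge0,\qquad \gamma>0,\qquad \gamma^2<\beta+\frac{1-\beta}{k}.\tag{3}$$

The last inequality rules out runaway (Lemma 1) and implies $\gamma<1$. The network starts from rest, $W=P=0$. It *selects* $a$ if $\liminf_{t\to\infty}W_a>0$ and $W_b\to0$ for every $b\ne a$.

To count errors we use words of $k$ letters over any finite alphabet, a part being a letter in a position. A string of $k$ letters is presented by setting $B_i=1$ on its parts and $B_i=0$ elsewhere. If the string is at Hamming distance $d$ from $a$ and at least $d+\Delta$ from every other word, with $1\le\Delta\le k$, we say it has $d$ *errors* and *margin* $\Delta$. In the results on errors we fix $\lambda>0$ and assume

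$$\lambda\le\beta\le1-\lambda,\qquad \gamma\ge\lambda,\qquad \sigma\le1/\lambda.\tag{4}$$

The letter $C$ denotes a large constant that depends only on $\lambda$.

Stability says little about selection. Suppose that $\beta>1/2$ and $\gamma^2\ge\beta$, and let $a$ be any word sharing $s\ge1$ letters with the string. Solving (1) and (2) with activity confined to $a$ and its parts gives $W_a=\gamma S$ and $S=s/(1-\beta-k(\gamma^2-\beta))>1/\beta$. All other neurons then have negative input. So every word with even one correct letter is a stable outcome, and the choice among them is made by the transient.

## 2 Correction of missing parts

Call a nonzero stimulus a *fragment* of $a$ if all stimulated parts belong to $a$. Their strengths are arbitrary. The fragment is *unambiguous* if it is a fragment of no other whole. For $k\ge3$, the network selects the right whole for every unambiguous fragment in every lexicon if and only if

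$$\gamma^2\le\alpha\beta.\tag{5}$$

This is Theorem 1 of the Appendix. Under (5) the network also makes no false starts. A part can become active, even briefly, only if it belongs to every whole consistent with the fragment.

The reason for (5) is that lateral inhibition limits the combined activity of the leader's rivals to $\gamma S/\alpha$, however many there are. They can excite a foreign part by at most $\gamma^2S/\alpha$, while the other parts inhibit it by $\beta S$. If (5) fails, a large gang can activate a part that is absent from the stimulus and then use it as evidence.

The completion inequality of [5] is $\gamma^2>\beta$. In the range $\beta<\gamma^2\le\alpha\beta$, therefore, the network both finds the right whole and fills it in.

## 3 Failure to correct a wrong part

Without top-down connections, all stimulated letters have equal activity, and a farther word never overtakes a nearer one. Feedback changes this. Assume (4) and (5), and suppose that $1\le d\le\alpha$ and $dk\ge C\alpha^2$. Theorem 2 gives a lexicon and a string with $d$ errors and margin

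$$\Delta\ge\frac{dk}{C\alpha^2}\tag{6}$$

for which the network selects a wrong word. The lexicon has $\lceil5c/\gamma\rceil+2$ words over a binary alphabet. The mistake persists for all initial conditions sufficiently near rest.

For fixed $\alpha$ and $d=1$, the margin (6) is proportional to the length of the word. A network that tolerates any unambiguous pattern of missing letters can thus let one wrong letter outweigh a constant fraction of the right ones.

## 4 Correction of wrong parts by strong inhibition

The bound (6) has the right order. Assume (4) and $1\le d\le k/C$. Theorem 3 shows that the nearest word is selected, in every lexicon, whenever

$$d\le\frac{\alpha}{C}\quad\text{and}\quad\Delta\ge\frac{Cdk}{\alpha^2}.\tag{7}$$

Intuitively, the contest is decided in a time of order $1/\alpha$, and the rivals have total activity of order $1/\alpha$. They can therefore raise each wrong letter by about $1/\alpha^2$. Lateral inhibition holds an ordinary letter near $1/k$. The outcome depends on whether $d/\alpha^2$ exceeds $\Delta/k$.

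Say that the network *corrects $d$ errors* if, in every lexicon, it selects the nearest word whenever that word is unique and within distance $d$. Under (4) and (5), for $1\le d\le k/C$,

$$\alpha\ge C\sqrt{dk}\ \text{ suffices to correct } d \text{ errors, and }\ \alpha\le\sqrt{dk}/C\ \text{ does not.}\tag{8}$$

Theorem 3 also shows that a margin of $Ck/\sqrt\alpha$ suffices for every $d\le k/C$. So at a fixed, sufficiently large $\alpha$, one error and $k/C$ errors both call for a margin of order $k$.

## 5 Example: a lexicon of seven words

Take $\alpha=2$, $\beta=0.7$, $\gamma^2=0.7+0.1/k$, and $\sigma=0$. These values satisfy (3) and (5), as well as the enforcement and completion inequalities of [5]. Divide the positions into a single position $J$, a block $R$ of $D$ positions, and five blocks of $L$ positions each. Here $k$ is large and $D$ is a small constant fraction of $k$. Each word is constant on each block.

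| | $J$ | $R$ | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_5$ | distance |
|---|---|---|---|---|---|---|---|---|
| stimulus | 0 | 0 | 0 | 0 | 0 | 0 | 0 | |
| $a$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | $1$ |
| $b$ | 0 | 1 | 0 | 0 | 0 | 0 | 0 | $D$ |
| $g_1$ | 0 | 1 | 1 | 1 | 0 | 0 | 0 | $D+2L$ |
| $g_2$ | 0 | 1 | 0 | 1 | 1 | 0 | 0 | $D+2L$ |
| $g_3$ | 0 | 1 | 0 | 0 | 1 | 1 | 0 | $D+2L$ |
| $g_4$ | 0 | 1 | 0 | 0 | 0 | 1 | 1 | $D+2L$ |
| $g_5$ | 0 | 1 | 1 | 0 | 0 | 0 | 1 | $D+2L$ |

The network selects $b$. The proof is in Section A.3, and the mechanism is as follows.

Early on, $a$ and $b$ have nearly the same activity $F$, and each decoy $g_\ell$ has about $0.6F$. A stimulated letter in a block $A_\ell$ is supported by $a$, $b$, and three decoys, for a total of $3.8F$. The wrong letter at $J$ is supported by $b$ and five decoys, for a total of $4F$. This advantage does not shrink as $k$ grows, whereas the activity of an ordinary letter does. The wrong letter soon carries more activity than the whole block $R$, and $b$ passes $a$.

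The decoys never win, but they decide the outcome. If they are deleted, $b$ never overtakes $a$.

## 6 Discussion

We have analyzed how a part-whole network chooses among its stable states. Missing parts are harmless under one inequality that does not involve the lexicon. Wrong parts require either a wide margin or inhibition that grows with the length of the words.

Earlier theory for rectified networks mostly concerns which states can be stable [3, 5, 12]. Curto and Morrison [2] proved structural results on pattern completion and tested error correction by simulation. He and Li [4] certify regions of attraction for a given network by convex programming and invariant polyhedra. Shafiei Kafraj et al. [10] obtain large basins in a two-layer memory whose hidden units settle before the visible units change much. Our guarantees hold for all lexicons at once, with equal time constants in the two layers, and (5) and (8) come with converses. We know of no earlier bounds of this kind for an interactive network.

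Whether feedback helps word recognition is a matter of long debate [7, 9]. Our results concern the worst case and long words, and the constants are not optimized, so they do not predict average performance on English. They also use inhibition among all parts, as in [5], rather than inhibition within each letter position. The results on errors do not cover scalings outside (4), such as $\gamma\to0$. We have not determined the best dependence of the margin on $\alpha$ when $d\gg\alpha$.

## A Appendix: Trajectories from rest

Write $w_a=[u_a]^+$, $p_i=[v_i]^+$, and $\pi=\sum_ip_i$. Applying $d/dt+1$ to an affine function of the state replaces each $W_a$ by $w_a$ and each $P_i$ by $p_i$. We say that $a$ *leads* if $W_a\ge W_b$ for all $b$. Subtracting equations gives

$$\tfrac{d}{dt}(W_a-W_b)=-(W_a-W_b)+\vartheta\,\{c(m_b-m_a)+\alpha(W_a-W_b)\},\tag{9}$$

$$\tfrac{d}{dt}(P_i-P_j)=-(P_i-P_j)+\vartheta'\{B_i-B_j+c(\omega_j-\omega_i)+\beta(P_i-P_j)\}.\tag{10}$$

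The braces equal $u_a-u_b$ and $v_i-v_j$. The time-dependent factors $\vartheta,\vartheta'$ lie in $[0,1]$, and equal 1 when both inputs are nonnegative. Hence $W_a>W_b$ persists while $m_a\le m_b$. Likewise, if $B_i=B_j$, then $P_i\ge P_j$ persists while $\omega_i\le\omega_j$.

We also use Nagumo's theorem [1]: a closed convex polyhedron is invariant under a Lipschitz vector field if, at each of its points, the field does not point outward across any constraint that is tight there.

### A.1 Convergence and bounds on total activity

Let $x=(W,P)$, and let $Q$ be the identity minus the synaptic matrix. The first lemma uses the standard energy argument [3, 5].

**Lemma 1.** *Every trajectory in the nonnegative orthant is bounded, and its limit points form a connected set of steady states. A steady state is asymptotically stable if $Q$ is positive definite on the neurons with nonnegative input. This holds if those neurons are one whole and some of its parts.*

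*Proof.* The energy $E=\frac12x^TQx-B\cdot P$ satisfies $\dot E\le-\|\dot x\|^2$. For $x\ge0$, put $Y=\max_a\sum_{i\in a}P_i$. Then

$$x^TQx\ge T^2-2\gamma TY+(1-\beta)\|P\|^2+\beta S^2 .$$

Since $S\ge Y$ and $\|P\|^2\ge Y^2/k$, this is positive for $x\neq0$ by (3). So $E$ has bounded sublevel sets, and LaSalle's principle gives the first claim. For one whole and its parts, the display is an identity for activities of either sign, with $Y$ replaced by $S$. This gives the last claim.

Let $x^*$ be a steady state as in the second claim, and let $x=x^*+y\ge0$ with $y\neq 0$ small. The term $\nabla E(x^*)\cdot y$ is at least a positive multiple of the total activity of the neurons with negative input at $x^*$. It dominates all quadratic terms involving these neurons, and the remaining quadratic form is positive definite. So $E(x)>E(x^*)$ and $\nabla E(x)\cdot y>0$. A steady state $x$ would have $\nabla E(x)\cdot y\le0$. Thus $x^*$ is a strict local minimum and an isolated steady state, which proves asymptotic stability. ∎

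**Lemma 2.** *The following hold along the trajectory from rest.*

1. *$\alpha(T-\max_aW_a)\le\gamma S$.*
2. *If all $B_i\le1$, then $\beta(S-\max_iP_i)\le1+\gamma T$.*
3. *Assume (5). Suppose that $a$ leads on an interval, $j\notin a$, $B_j=0$, and $P_j=0$ at its start. Then $P_j=p_j=0$ throughout.*

*Proof.* Let $Z=\max_a\{\gamma S-\alpha(T-W_a)\}$, so that $u_a\le Z$ for all $a$. While $Z<0$, all $w_a$ vanish, and so $e^tZ$ is nondecreasing. Since $Z(0)=0$, it never becomes negative. The same argument for $\max_i\{1+\gamma T-\beta(S-P_i)\}$ gives the second claim.

For the third, $\omega_j\ge W_a$, so the first claim and (5) give $v_j\le\gamma(T-W_a)-\beta S+\beta P_j\le\beta P_j$. ∎

**Lemma 3.** *Suppose that from some time on, $W_a>W_b$ and $m_a\le m_b$ for all $b\ne a$. If no limit point has $W_a=0$, then $a$ is selected.*

*Proof.* At a limit point with $W_b>0$, equation (9) forces $W_a=W_b$ and $m_a=m_b$. So $W_b/W_a$ takes only the values 0 and 1 on the connected limit set, and is constant there. If it were 1, both inputs would be positive at all late times. Then (9) would make $W_a-W_b$ grow exponentially, contradicting boundedness. ∎

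### A.2 Unambiguous fragments

**Theorem 1.** *(a) Suppose that $\gamma^2\le\alpha\beta$ and the stimulus is a fragment of $a$. Then $P_j(t)=0$ for all $j\notin a$ and all $t$. If the fragment is unambiguous, $a$ is selected.*

*(b) Suppose that $\gamma^2>\alpha\beta$ and $k\ge3$. Then some lexicon of $k$-part wholes has an unambiguous fragment of a whole $a$ for which $W_a\to0$.*

*Proof.* (a) Consider the nonnegative states with $P_j=0$ for $j\notin a$, with $a$ leading, and with $\alpha(T-W_a)\le\gamma S$. On this cone $m_a=0$, the last constraint says $u_a\ge0$, and $u_b\le u_a$ for all $b$. We check each constraint.

- For $j\notin a$ we have $v_j\le0$, as in Lemma 2.
- Where $W_b=W_a$, we have $\dot W_b\le\dot W_a$.
- Where $u_a=0$, all $w_b$ vanish, so $\dot u_a=\gamma\pi\ge0$.

The cone is therefore invariant, which proves the first claim.

For small $t$ we have $P=tB+O(t^2)$ and $W=O(t^2)$. If the fragment is unambiguous, this gives $u_a>[u_b]^+$ and hence $W_a>W_b$, which persists by (9). A steady state in the cone with $W_a=0$ would have $T=0$ and then $S=0$, which is impossible for $B\ne0$. Now apply Lemma 3.

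(b) Let $a$ contain parts 0 and 1, and let wholes $g_1,\dots,g_M$ contain parts 0 and 2. Fill each whole to size $k$ with parts belonging to no other. Set $B_0=1$, $B_1=\varepsilon$, and all other $B_i=0$. Choose $M$ so large that

$$\gamma(\gamma M-\sigma)>\beta(1+\alpha M),\qquad 2\gamma^2\le\alpha\beta(M-1).$$

The trajectory stays in the subspace fixed by permuting the $g_\ell$ along with their private parts. Write $W_g$ for their common activity.

First take $\varepsilon=0$. Consider the cone on which only parts 0 and 2 can be active, $W_a\le W_g$, and $\alpha(T-W_g)\le\gamma S$. On it, every other part has input at most $\gamma W_g-\beta S\le-\beta S/2$. As in (a), the cone is invariant, and a limit point $x^*$ has $S>0$ and $W_g>0$.

If $W_a>0$ at $x^*$, then (9) forces $W_a=W_g$ and $P_2=0$. In that case $W_g=\gamma P_0/(1+\alpha M)$, so $v_2=(\gamma M-\sigma)W_g-\beta P_0>0$, a contradiction. Thus $W_a=0$ and $u_a\le(1-\alpha)W_g<0$.

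Only the $g_\ell$ and parts 0 and 2 can have nonnegative input at $x^*$. On symmetric states of these neurons, $x^TQx\ge T^2-2\gamma TS+(1-\beta)\|P\|^2+\beta S^2$, which is positive definite. By the proof of Lemma 1, $x^*$ is asymptotically stable within the symmetric subspace. Since $v_1<0$ there, small $\varepsilon>0$ leaves the vector field unchanged on a fixed neighborhood of $x^*$. By continuous dependence on $\varepsilon$, the trajectory still converges to $x^*$. ∎

### A.3 Selection of a distant word

**Theorem 2.** *Assume (4) and (5), and let $q=\lceil5c/\gamma\rceil$. There is $C=C(\lambda)$ with the following property. If $d$ is an integer with $1\le d\le\alpha$ and $dk\ge C\alpha^2$, then there are $q+2$ binary words, and a string with $d$ errors and margin at least $dk/(C\alpha^2)$, such that the network selects a word other than the nearest. The trajectory converges to an asymptotically stable steady state.*

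*Proof.* We choose a small $\tau<1$, then a small $\theta$, then a large $C$. Constants in $O(\cdot)$ depend only on $\lambda$, and not on these choices. Note that $k\ge C\alpha\ge Cd$.

*The lexicon.* Choose an integer $\Delta$ between $\theta dk/\alpha^2$ and $2\theta dk/\alpha^2$ such that $q$ divides $N=k-2d-\Delta$. Put $D=d+\Delta$. Then $N\ge k/2$, and $D/N$ is as small as we wish. Divide the positions into $J$ of size $d$, $R$ of size $D$, and $A_1,\dots,A_q$ of size $N/q$.

The string is all zeros. Word $a$ has its ones on $J$, word $b$ on $R$, and decoy $g_\ell$ on $R\cup A_\ell\cup A_{\ell+1}$, with indices modulo $q$.

By symmetry the decoys have a common activity $W_g$, and the stimulated parts have three activities $P_J,P_R,P_A$. We have

$$\omega_J=W_a,\qquad\omega_A=2W_g,\qquad\omega_R=W_b+qW_g .$$

By (10), at all times

$$P_R\le P_A\le S/N,\qquad v_R\le v_A-cW_b.\tag{11}$$

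Since $\gamma q\ge2c$, we also have $v_A\ge1-\beta S$ and $\dot v_A+v_A\ge1-\beta\pi$. The first inequality gives $\dot S\ge N-(N+1)S$, so

$$S(t)\ge\tfrac14\min\{kt,1\}.\tag{12}$$

*Bounds up to time $t_1=\tau/\alpha$.* While $T\le1$, each of the $2k$ parts has $p_i\le[2-\beta S]^++\beta P_i$. Hence $S\le\min\{4kt,2/\beta\}$. With (12), this gives $S(s)=O(S(t))$ for $s\le t$. Since $\dot T\le(q+2)S$, we get

$$S=O(1),\qquad T=O(\tau/\alpha)\,S .$$

In particular $T<1$ throughout $[0,t_1]$. Also $\gamma T\le\beta S$, so unstimulated parts stay silent. By (10), $|P_J-P_A|\le c\int_0^tT$. Using $d\le\alpha$,

$$d\,|P_J-P_A|=O(\tau)S,\qquad d\,|v_J-v_A|=O(\tau).$$

It follows that $v_A>0$ on $[0,t_1]$. Indeed, at a first zero we would have $\pi=d\,p_J=O(\tau)$ and hence $\dot v_A>0$.

We now have $m_a\le(d/N+O(\tau))S$, $m_b\le(D/N)S$, and $m_g\le(2/q+D/N)S$. Since $2c/q\le0.4\gamma$, every word has input between $0.55\gamma S$ and $\gamma S$. So every word has activity between $0.55F$ and $F$, where $F(t)=\int_0^te^{s-t}\gamma S(s)\,ds$.

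*The wrong word takes the lead.* The last bounds give $\omega_A-\omega_J\ge F/10$. By (10) and $v_A>0$, we get $P_J\ge P_A$ and

$$\tfrac{d}{dt}(P_J-P_A)\ge-(P_J-P_A)+cF/10 .$$

For large $C$, (12) gives $S\ge1/4$ from time $t_1/8$ on. So there is $\kappa=\kappa(\lambda)>0$ such that $F\ge\kappa t_1$ on $[t_1/4,t_1]$ and $P_J-P_A\ge\kappa t_1^2$ on $[t_1/2,t_1]$.

Put $\mu=\kappa\tau^2d/\alpha^2$. We have

$$m_a-m_b=dP_J-DP_R\ge d(P_J-P_A)-\Delta P_A,$$

and $\Delta P_A=O(\theta d/\alpha^2)\le\mu/10$. Thus $m_a-m_b$ is at least $-0.1\mu$ on the first half of $[0,t_1]$ and at least $0.9\mu$ on the second. By (9),

$$W_b(t_1)-W_a(t_1)=c\int_0^{t_1}e^{(\alpha-1)(t_1-s)}(m_a-m_b)\,ds>0,$$

because the exponential lies between 1 and $e$. Similarly $W_b(t_1)>W_g(t_1)$, since $m_g>m_b$ for $t>0$. Finally $W_b(t_1)>\eta/\alpha$, where $\eta=\min\{\kappa\tau/2,\ \gamma/(9(q+2))\}$.

*It keeps the lead.* Let $[t_1,t_2)$ be the maximal interval on which $b$ leads strictly and $W_b>\eta/\alpha$. There, unstimulated parts outside $b$ stay silent by Lemma 2. Hence $m_b=DP_R\le m_g$ and $m_a\ge dP_J$. Since $\omega_J\le\omega_R$, we also have $P_J\ge P_R$ and $p_J\ge p_R$.

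Let $\phi=v_A-cW_b$. If $\phi\ge0$, then $v_A\ge0$, so $\beta(S-P_A)\le1+\gamma T$ and $S=O(1+W_b)$. Moreover $\pi-p_A\ge(N-1)v_A$. Differentiating gives

$$\dot\phi\le O(1+W_b)-\beta N(\phi+cW_b)\le-\beta N\phi,$$

where the last step uses $W_b>\eta/\alpha$ and $N\ge C\alpha/2$. As $\phi(t_1)\le2$, inequality (11) gives $p_R\le2e^{-\beta N(t-t_1)}$. Since $d\,p_J-Dp_R\ge-\Delta p_R$, integration yields

$$e^{t-t_1}(dP_J-DP_R)\ge0.9\mu-\frac{2\Delta}{\beta N-1}=0.9\mu-O(\theta d/\alpha^2)>0 .$$

So $m_b\le m_a$, and by (9) the strict lead cannot be lost at $t_2$. Also $u_b\ge\gamma/8-\alpha(q+1)W_b$, which makes $\dot W_b>0$ at $W_b=\eta/\alpha$. Therefore $t_2=\infty$, and Lemma 3 shows that $b$ is selected.

*Stability.* At a limit point, the other words have input at most $(1-\alpha)W_b<0$. Unstimulated parts outside $b$ have input at most $-\beta S<0$. We also have $P_R=0$ and $\phi\le0$, so $v_R=\phi-\beta P_A$. This is negative if $P_A>0$. If $P_A=0$, then $v_A\le0$, and it is negative by (11). Lemma 1 now applies. ∎

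If the decoys are deleted, consider the cone on which unstimulated parts outside $a$ are silent, $W_a\ge W_b$, $P_R\ge P_J$, and $\alpha W_b\le\gamma S$. There $m_a\le m_b$ and $\omega_R\le\omega_J$, so the cone is invariant as in Theorem 1. This proves the last claim of Section 5.

### A.4 Selection of the nearest word

**Theorem 3.** *Assume (4). There is $C=C(\lambda)$ with the following property. In any lexicon of $k$-letter words, let a string have nearest word $a$, with $d$ errors and margin $\Delta$, where $1\le d\le k/C$. Then $a$ is selected if either*

*(a) $d\le\alpha/C$ and $\Delta\ge Cdk/\alpha^2$, or*

*(b) $\Delta\ge Ck/\sqrt\alpha$.*

*Proof.* In both cases $\alpha\ge C$ and $k\ge C$, so (5) holds. Constants in $O(\cdot)$ depend on $\lambda$ but not on $C$. Call the words $b\ne a$ rivals, and define

$$\delta_b=u_a-u_b,\qquad z=\min\{u_a,\ \min_b\delta_b\}.$$

Near $t=0$, a word at distance $r$ has input $(\gamma k-cr)t+o(t)$. So $z>0$ and $a$ leads strictly for small $t>0$. We work on the maximal initial interval on which $a$ leads, and show that $z$ stays positive there. Since $z>0$ implies $w_a>w_b$, the lead then stays strict and the interval is infinite. By Lemma 2, unstimulated parts outside $a$ are silent on it.

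*Step 1: the rivals stay weak.* Let $A$ be the set of the $k-d$ stimulated parts of $a$. Put

$$G=T-W_a,\qquad\eta=\frac{13}{\alpha\beta},\qquad\varepsilon=\frac{c\eta}{1-\beta}=O(1/\alpha).$$

While $G\le\eta$, we have $\omega_i\le\eta$ for $i\in A$. By (10), for every part $j$ and every $i\in A$,

$$P_j\le P_i+\varepsilon,\qquad v_j\le v_i+\varepsilon.\tag{13}$$

Hence $\max_jP_j\le S-\max_jP_j+\varepsilon$, and Lemma 2 gives $S\le3(1+T)/\beta$. If a rival has $u_b\ge0$, then $\alpha T/2\le\alpha(T-W_b)\le S$. For $\alpha\ge12/\beta$ we conclude that

$$u_b\ge0\quad\Longrightarrow\quad T\le12/(\alpha\beta)<\eta.\tag{14}$$

So $G$ never reaches $\eta$, and (13) and (14) hold throughout.

Let $p_*=\min_{i\in A}p_i$, so that $\pi\ge kp_*/2$. If a rival contains $r\le d$ of the wrong letters, it lacks at least $\Delta+r$ parts of $A$. Differentiating and using (13),

$$\dot\delta_b\ge-\delta_b+\alpha(w_a-w_b)+c(\Delta p_*-d\varepsilon).\tag{15}$$

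When no rival has positive input, we similarly have

$$\dot u_a=-u_a+\gamma\pi-c\sum_{j\notin a}p_j\ \ge\ -u_a+\gamma\pi/2-cd\varepsilon.\tag{16}$$

If $z=\delta_b\ge0$, then $w_a-w_b=\delta_b$ in (15). If $z=u_a$, then (16) applies.

*Step 2: a head start.* Let $t_0=1/(16k)$. At most $2k$ parts can be active, and each has input at most 2 while $T\le1$. It follows that $S\le1/4$, $T<1$, and $p_*\ge1/2$ on $[0,t_0]$. In both cases of the theorem $d\varepsilon\le\Delta/4$. So the right derivative of $z$ is at least $\min\{c\Delta/4,\gamma k/16\}$ on this interval, and

$$z(t_0)\ge\frac{\gamma\Delta}{256k}.\tag{17}$$

*Step 3: the input to $a$ cannot fall far.* Fix $i\in A$ and let $V=1+\gamma T-\beta(S-P_i)=v_i+c\omega_i$. Lemma 2 and (13) give $V\ge-\varepsilon$ and $p_*\ge V-c\eta-\beta\varepsilon=V-\varepsilon$. Also

$$\dot V+V=1+\gamma(\dot T+T)-\beta(\pi-p_i)\ge1-\pi.\tag{18}$$

Suppose that $\dot u_a\ge\gamma\pi/2-\rho$ on some interval, where $0<\rho\le\gamma/4$. Put $V^*=\varepsilon+4\rho/(\gamma k)\le1/2$. We claim that $u_a+2\rho\min\{V,V^*\}$ is nondecreasing there. Where $V\ge V^*$, we have $\gamma\pi/2\ge\rho$. Where $V<V^*$, the derivative is at least $\gamma\pi/2-\rho+2\rho(1/2-\pi)\ge0$. Consequently $u_a$ falls on this interval by at most

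$$2\rho\Big(2\varepsilon+\frac{4\rho}{\gamma k}\Big).\tag{19}$$

*Step 4: case (a).* Put $\zeta=\gamma Cd/(300\alpha^2)$. Then $\zeta\le1/\alpha$, and $z(t_0)>\zeta$ by (17). We claim that from $t_0$ on, $u_a>\zeta/2$ and $\delta_b>\zeta$ for all rivals. Consider the first failure.

If $\delta_b=\zeta$, then $w_a-w_b=\min\{\delta_b,u_a\}\ge\zeta/2$. So (15) gives $\dot\delta_b\ge\alpha\zeta/4-O(d/\alpha)>0$, a contradiction.

If $u_a=\zeta/2$, go back to the last time at which $u_a=\zeta$. Since then no rival has had positive input. By (16), Step 3 applies with $\rho=\zeta+cd\varepsilon=O(d/\alpha)$. The fall (19) is $O(d/\alpha^2)<\zeta/2$, again a contradiction.

Thus $z$ stays positive and $\liminf W_a\ge\zeta/2$. At a limit point with $W_b>0$, (15) would give $0\ge(\alpha-1)\zeta-cd\varepsilon>0$. So $a$ is selected.

*Step 5: case (b).* Put $\nu=\Delta/k$, so that $1/\alpha\le\nu^2/C^2$. Now let $\zeta=\gamma\nu/512$ and $H=\eta+\varepsilon/c=O(1/\alpha)$. Let $t_1\ge t_0$ be the first time at which $W_a\ge H$. We first show that $t_1$ is finite and that $z>\zeta$ on $[t_0,t_1]$. By (17), we may assume $t_1>t_0$.

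Consider the times from $t_0$ to $\min\{t_1,t_0+h\}$, where $h\le1$. There $T=O(1/\alpha)$. Put

$$V^\circ=\varepsilon+\frac{4cd\varepsilon}{\gamma\Delta}=O(\nu/C^2).$$

As long as $z\ge0$, (15) and (16) give $\dot z\ge-z$ where $V\ge V^\circ$. Elsewhere, bounding the contribution of the wrong letters by $\pi$ gives $\dot z\ge-z-c\pi$.

Where $V<V^\circ$, (18) gives $\beta\pi\le3+\gamma(\dot T+T)-\dot V$. Here $\dot T+T\ge0$, and the integral of $\dot V$ over these times is the change in $\min\{V,V^\circ\}$, which is at least $-V^\circ-\varepsilon$. So the integral of $\pi$ over these times is $O(h+\nu/C^2)$. Therefore

$$z\ge2\zeta e^{-h}-O(h+\nu/C^2)>\zeta,$$

if $h$ is a small constant multiple of $\nu$ and $C$ is large. If $t_1>t_0+h$, then $W_a(t_0+h)\ge\zeta h/2$. This is of order $\nu^2\ge C^2/\alpha$ and exceeds $H$, a contradiction.

After $t_1$, as long as $W_a\ge H$, all rivals have negative input by (14). Moreover, for $j\notin a$ and $i\in A$,

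$$v_j-v_i\le c(\eta-H)+\beta\varepsilon\le0,$$

so (16) holds without the term $cd\varepsilon$. On any excursion of $u_a$ below $\zeta$, Step 3 applies with $\rho=\zeta$, and the fall is less than $\zeta/2$. Hence $u_a>\zeta/2>H$, which keeps $W_a\ge H$ forever. The rivals decay, and $a$ is selected. ∎

### A.5 The inhibition needed to correct errors

**Corollary.** *Assume (4) and (5). There is $C=C(\lambda)$ such that, for $1\le d\le k/C$, the network corrects $d$ errors if $\alpha\ge C\sqrt{dk}$, and does not if $\alpha\le\sqrt{dk}/C$.*

*Proof.* Take $C$ at least twice the constants of Theorems 2 and 3. If $\alpha\ge C\sqrt{dk}$, then Theorem 3(a) applies with margin 1 at every distance from 1 to $d$, and Theorem 1 covers distance 0.

If $\alpha\le\sqrt{dk}/C$, put $d'=\min\{d,\lfloor\alpha\rfloor\}$. Either $d'=d$, or $d'\ge\alpha/2$ and $k\ge C\alpha$. In both cases $d'k\ge C\alpha^2/2$, so Theorem 2 gives a failure with $d'$ errors. ∎
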